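# Sink based proof of identifiability for temporal causal models with heteroscedastic noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal graph can be learned from a multivariate time series only if the law of the series determines it. Rahmani and Frossard state such a guarantee for temporal models whose Gaussian noise is scaled by a function $g$ of the instantaneous and lagged parents. Their proof combines a graphical reduction to two variables, two conditioning lemmas, and a classification of reversible bivariate models. We give a half-page proof that uses none of these and takes no derivatives. The log-density is quadratic in a sink, and evaluating it at three values of one other variable shows that a sink of a competing graph is a sink of the true graph. Induction then recovers every mechanism and every edge. The printed hypothesis needs a correction: it must bear on $1/g^2$, along each instantaneous edge, rather than on $1/g$. We prove the corrected theorem for any dimension, lag and graph, and we give a counterexample to the printed wording. We also treat general noise and multiple regimes.

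## 1 Introduction

In many multivariate time series (MTS), a cause changes both the level and the variability of its effect. When the effect is instantaneous, time order cannot orient the edge, so the direction has to be read from the shape of the distribution. Heteroscedastic causal discovery methods such as FANTOM [1] and Cheesefill [2] rely on this being possible.

The central guarantee is Theorem 4.2 of Rahmani and Frossard [1], on the Temporal Heteroscedastic Gaussian Noise Model (THGNM). Its proof handles lagged edges by conditional independence. For instantaneous edges, it finds a reversed pair with a graphical proposition of Peters et al. [3] and isolates the pair with two further lemmas from [3]. It then invokes the bivariate classification of Khemakhem et al. [4], which carries the analytic work.

We instead compare the two factorizations of the transition density directly. Our contributions are the following:

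- We prove identifiability of the THGNM from the formula for its density alone (Theorem 3.2, proved in Appendix B.1). The mechanisms need only be continuous, and lagged edges need no separate argument.
- We show that the theorem is false with the hypothesis as printed (Proposition 3.3). We also show that the correction matters only when the instantaneous graph contains a triangle (Proposition 3.4).
- We give short proofs of the companion results for general noise and for multiple regimes (Theorems 3.5 and 3.6).

**Related work.** The closest argument is Lemma 1 of Rolland et al. [5], for Gaussian noise of *constant* variance. They recognize sinks by differentiating the log-density, isolate the last child of a non-sink, and remove sinks one at a time. We borrow this scheme, whose graphical part also underlies [3]. Our comparison of coefficients comes from the classical study of densities with normal conditionals [6, 7], where inverse variances are known to be quadratic. Bodik and Chavez-Demoulin [8] obtain a condition of that form for a cause-effect pair. Ng et al. [9] use third derivatives at sinks of heteroscedastic Gaussian models for representation learning. Our contribution is to apply the comparison of coefficients to the full joint density at the last child, which makes the reduction to a bivariate causal model unnecessary.

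For *general noise*, Immer et al. [10] and Strobl and Lasko [11] derive differential equations that a reversible pair must satisfy, and Xia et al. [12] include bounded variables. Other sufficient conditions appear in [13, 14, 15]. For *multiple regimes*, the standard tool is linear independence [16]; see [17] for recent developments.

## 2 Problem formulation

We first fix the notation, then describe the model and its transition density.

**Notation.** The MTS is $\boldsymbol X_t=(X_t^1,\dots,X_t^d)$, $t\in\mathcal T$, and $L$ is the maximum lag. We write $x=(x_1,\dots,x_d)$ for a value of $\boldsymbol X_t$ and $h$ for a value of the history $(\boldsymbol X_{t-L},\dots,\boldsymbol X_{t-1})$. Tildes mark a competing model.

**Definition 2.1 (Temporal causal graph).** A temporal causal graph $\mathcal G$ assigns to each node $i$ a set $\mathbf{Pa}^i(<t)$ of lagged parents and a set $\mathbf{Pa}^i(t)$ of instantaneous parents. The instantaneous edges form a directed acyclic graph. The notation $j\to i$ and the words *child*, *descendant* and *sink* (a node without children) always refer to this instantaneous graph.

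A THGNM on $\mathcal G$ is the structural equation model

$$X_t^i=f_i\big(\mathbf{Pa}^i(<t),\mathbf{Pa}^i(t)\big)+g_i\big(\mathbf{Pa}^i(<t),\mathbf{Pa}^i(t)\big)\,\epsilon_t^i,\qquad \epsilon_t^i\sim\mathcal N(0,1),\tag{1}$$

where $f_i$ and $g_i>0$ are continuous.

**Assumption 2.2.** As in [1], all models satisfy the following.

- *Stationarity.* The graph and the mechanisms do not depend on $t$.
- *Markov property and sufficiency.* The noises are independent of each other and of the past.
- *Minimality.* No edge can be deleted without losing the Markov property. Equivalently, the parents of $i$ are exactly the coordinates of $(h,x)$ on which the pair $(f_i,g_i)$ depends.

The transition density of (1) is

$$p(x\mid h)=\prod_{i=1}^d\frac1{\sqrt{2\pi}\,g_i}\exp\Big(-\frac{(x_i-f_i)^2}{2g_i^2}\Big).\tag{2}$$

It is positive, so a history produced by $L$ transitions has a positive density. The law of the process therefore determines (2) almost everywhere, and by continuity everywhere. We call a THGNM *identifiable* if every THGNM with the same transition density has the same functions $f_i,g_i$ and the same graph.

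## 3 Identifiability results

We begin with the mechanisms that have to be excluded. All proofs are in Appendix B.

**Definition 3.1 (Degenerate edge).** A *section* of an edge $j\to i$ is a pair of functions $(f(u),g(u))$ obtained from $(f_i,g_i)$ by setting $x_j=u$ and freezing all other arguments. The edge is *degenerate* if every one of its sections is of one of the following types:

- **(a)** $g$ is constant and $f$ is affine;
- **(b)** $1/g^2$ is a polynomial of degree two and $f/g^2$ is a polynomial of degree at most two.

> **Theorem 3.2 (Identifiability of the THGNM).** A THGNM with no degenerate instantaneous edge is identifiable. In particular, it suffices that each instantaneous edge has one section on which either
>
> 1. $1/g^2$ is not a polynomial of degree at most two, or
> 2. $f$ is not affine and $1/g^2$ is not a polynomial of degree two.

The hypothesis places no restriction on lagged edges, and the competing model need not satisfy it.

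**Relation to the printed statement.** Theorem 4.2 of [1] asks that $1/g_i$ not be a polynomial of degree two. The bivariate lemma in its proof also asks that $f_i$ be nonlinear. These conditions serve to exclude the two exceptional cases of [4, Theorem 2]. Those cases are (a) and (b), once the reciprocal quadratic in [4] is read as a variance, as the classical theory [6, 7] requires. Conditions 1 and 2 are thus the corrected hypotheses of the theorem and of the lemma, respectively. The printed version fails even under a very restrictive reading.

**Proposition 3.3 (The correction is necessary).** There are two stationary THGNMs with $d=5$, analytic mechanisms, the same law and different graphs, such that in both models:

1. no $f_i$ is affine, and no $1/g_i$ or $1/g_i^2$ is a polynomial;
2. on every instantaneous edge, $1/g$ is non-polynomial on every section, and $f$ is non-affine on some section.

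By item 1, the hypothesis has to be imposed along edges. By item 2, the square cannot be dropped. The failure does, however, require a triangle.

**Proposition 3.4 (Only shortcuts need a condition on the scale).** Suppose that every instantaneous edge of a THGNM has a section not of type (a). Suppose also that $j\to i$ is non-degenerate whenever there is a path $j\to k\to i$. Then the model is identifiable.

For $d=2$ the second condition is empty. This proves the bivariate lemma of [1] with its printed exponent, provided nonlinearity refers to the instantaneous parent.

**General noise.** Now allow the noises in (1) to have any positive continuous densities with mean $0$ and variance $1$. Call a density $q(u,y)$ *reversible* if

$$q(u\mid y)=\frac1{b(y)}\,\rho\Big(\frac{u-a(y)}{b(y)}\Big)\tag{3}$$

for some density $\rho$ and some functions $a$ and $b>0$. When $\lambda=\log q$, $\log\rho$, $a$ and $b$ are twice differentiable, (3) implies the differential equation used in [1, 10]:

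$$H\,\partial_u^2\lambda+b\,\partial_u\partial_y\lambda+b'\,\partial_u\lambda=0,\qquad H=ba'+b'\,(u-a).\tag{4}$$

> **Theorem 3.5 (Identifiability of the restricted model).** Suppose that, for every edge $j\to i$ and every set $S$ of non-descendants of $i$ with $\mathbf{Pa}^i(t)\setminus\{j\}\subseteq S$ and $i,j\notin S$, the density $p(x_j,x_i\mid x_S,h)$ is non-reversible for some $(x_S,h)$. Then the model is identifiable among models with general noise. Among twice differentiable models, it suffices that this density satisfy (4) for no choice of $a,b$.

**Multiple regimes.** The regime weights of [1] are $\pi_t(\omega^r)=\exp(\omega_1^rt+\omega_0^r)/N_t$, where $N_t$ makes them sum to one.

> **Theorem 3.6 (Identifiability of the mixture).** Let $\mathcal F$ be a linearly independent family of transition densities of identifiable models, and let $|\mathcal T|\ge2$. Suppose that
> $$\sum_{r=1}^K\pi_t(\omega^r)\,p_r=\sum_{r=1}^{\tilde K}\pi_t(\tilde\omega^r)\,\tilde p_r\qquad\text{for all }t\in\mathcal T,$$
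> where the components on each side are distinct members of $\mathcal F$. Then $K=\tilde K$. After relabelling, the components have the same mechanisms and graphs, and $\omega^r-\tilde\omega^r$ does not depend on $r$.

## 4 Conclusion

Identifiability of the THGNM follows from two facts: the log-density is quadratic in a sink, and a node shares exactly one factor with its last child. The argument also explains why the condition falls on $1/g^2$, which is the coefficient of the squared child in $-2\log p$.

## References

[1] A. Rahmani and P. Frossard. Flow based approach for dynamic temporal causal models with non-Gaussian or heteroscedastic noises. *NeurIPS*, 2025. arXiv:2506.17065.

[2] A. Rahmani and P. Frossard. Causal heteroscedastic structure learning from incomplete temporal data. arXiv:2611.10668, 2026.

[3] J. Peters, J. Mooij, D. Janzing and B. Schölkopf. Causal discovery with continuous additive noise models. *JMLR* 15, 2014.

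[4] I. Khemakhem, R. Monti, R. Leech and A. Hyvärinen. Causal autoregressive flows. *AISTATS*, 2021.

[5] P. Rolland et al. Score matching enables causal discovery of nonlinear additive noise models. *ICML*, 2022. arXiv:2203.04413.

[6] A. Gelman and X.-L. Meng. A note on bivariate distributions that are conditionally normal. *The American Statistician* 45(2):125–126, 1991.

[7] B. Arnold, E. Castillo and J. M. Sarabia. Conditionally specified distributions: an introduction. *Statistical Science* 16(3):249–274, 2001.

[8] J. Bodik and V. Chavez-Demoulin. Identifiability of causal graphs under nonadditive conditionally parametric causal models. arXiv:2303.15376.

[9] I. Ng, S. Xie, X. Dong, P. Spirtes and K. Zhang. Causal representation learning from general environments under nonparametric mixing. arXiv:2604.23800.

[10] A. Immer et al. On the identifiability and estimation of causal location-scale noise models. *ICML*, 2023.

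[11] E. Strobl and T. Lasko. Identifying patient-specific root causes with the heteroscedastic noise model. *Journal of Computational Science*, 2023.

[12] X. Xia, L. Chen, Y. Hu and C. Li. Learning a directed acyclic graph with additive heteroscedastic errors. arXiv:2605.26515, 2026.

[13] N. Yin, T. Gao, Y. Yu and Q. Ji. Effective causal discovery under identifiable heteroscedastic noise model. *AAAI*, 2024.

[14] Y. Chikahara. Moment matters: mean and variance causal graph discovery from heteroscedastic observational data. arXiv:2602.23602, 2026.

[15] Y. Lin et al. A skewness-based criterion for addressing heteroscedastic noise in causal discovery. arXiv:2410.06407.

[16] S. Yakowitz and J. Spragins. On the identifiability of finite mixtures. *Annals of Mathematical Statistics* 39, 1968.

[17] R. Hulsman, C. Balsells-Rodas and S. Magliacane. Identifiable Markov switching models with instantaneous effects and exponential families. *ICML*, 2026. arXiv:2606.02231.

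## A Limitations

Our conditions are sufficient, and we do not characterize all identifiable THGNMs. Theorem 3.5 conditions on the whole history, whereas its counterpart in [1] conditions only on the lagged parents of the pair. We use the whole history because competing graphs may have different lagged parents. The proof of Theorem 3.6 condenses the argument of [1, 16] and contains no new idea.

## B Proofs of the theoretical results

### B.1 Proof of Theorem 3.2

Let a THGNM on $\tilde{\mathcal G}$ have the same transition density $p$, and let $j$ be a sink of $\tilde{\mathcal G}$. Then $u=x_j$ occurs only in the $j$-th factor of the competing factorization (2). Hence:

$$\text{with all other variables frozen, }-2\log p\text{ is a quadratic in }u\text{ with positive leading coefficient.}\tag{5}$$

**Step 1: $j$ is a sink of $\mathcal G$.** Suppose not. Choose a child $i$ of $j$ in $\mathcal G$ that is not a parent of another child of $j$, for example the last child in a topological order. Put $y=x_i$. Freeze $h$ and all variables other than $u,y$ at arbitrary values, and let $(f,g)$ be the resulting section of $j\to i$.

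Since $i$ and $j$ have no common child, only the $i$-th factor of (2) involves both $u$ and $y$. So, for some functions $A$ and $B$,

$$\ell_y(u):=-2\log p=\frac{y^2}{g(u)^2}-\frac{2y\,f(u)}{g(u)^2}+A(u)+B(y).$$

Evaluating at $y=-1,0,1$ gives

$$\ell_1+\ell_{-1}-2\ell_0=\frac2{g^2}+\text{const},\qquad \ell_{-1}-\ell_1=\frac{4f}{g^2}+\text{const}.$$

By (5), both $1/g^2$ and $f/g^2$ are polynomials of degree at most two.

If $1/g^2$ has degree two, the section is of type (b). Otherwise $1/g^2$ is affine and positive on $\mathbb R$, hence constant. The coefficient of $u^2$ in $\ell_y$ is then $\alpha-2\beta y$, where $\alpha$ and $\beta$ are the coefficients of $u^2$ in $\ell_0$ and in $f/g^2$. By (5) this is positive for every real $y$, so $\beta=0$ and the section is of type (a).

The frozen values were arbitrary, so $j\to i$ is degenerate. This contradicts the hypothesis.

**Step 2: removing the sink.** In both factorizations, $x_j$ now occurs only in the $j$-th factor. Integrating over $x_j$ shows that the two products of the remaining factors are equal. Dividing by this common product shows that the two $j$-th factors are equal. Their means and standard deviations give $f_j=\tilde f_j$ and $g_j=\tilde g_j$ as functions of $(h,x)$.

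The remaining products have the form (2) with one current variable fewer and the same parameter $h$. The first still has no degenerate edge. By induction on the number of current variables, $f_i=\tilde f_i$ and $g_i=\tilde g_i$ for every $i$. By minimality, these functions determine all parents, instantaneous and lagged. Hence $\mathcal G=\tilde{\mathcal G}$. ∎

This completes the proof of the main theorem, which uses nothing below.

### B.2 Proof of Proposition 3.3

**A symmetric density.** For scalar variables $(x,z_1,z_2,w,y)$, put $U=1+x^2$, $R=1+z_1^2+z_2^2$ and $C=3+w^2$. With independent standard normal noises, let

$$x=\epsilon_1,\quad z_k=U+\sqrt U\,\epsilon_{k+1}\ \ (k=1,2),\quad w=\frac1U+\frac{\epsilon_4}{\sqrt U},\quad y=\frac xU\sqrt{\frac RC}+\frac{\epsilon_5}{\sqrt{CU}}.$$

The five scales have product $C^{-1/2}$. The joint density is therefore $(2\pi)^{-5/2}\sqrt C\exp(-\frac12\sum_k\epsilon_k^2)$, where

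$$\begin{aligned}
\epsilon_1^2&=U-1, & \epsilon_2^2+\epsilon_3^2&=\frac{R-1}U-2(z_1+z_2)+2U,\\
\epsilon_4^2&=Uw^2-2w+\frac1U,\quad & \epsilon_5^2&=CUy^2-2\sqrt{RC}\,xy+R-\frac RU.
\end{aligned}$$

The terms in $1/U$ cancel, leaving

$$\sum_k\epsilon_k^2=C(1+x^2)(1+y^2)-2\sqrt{RC}\,xy+R-1-2(z_1+z_2+w).$$

The density is thus symmetric in $x$ and $y$. Exchanging their roles gives a second model with the same law, in which $y\to x$ replaces $x\to y$. Independent copies over time already contradict the printed statement. Two changes of variables give the stronger claim.

**Making every edge heteroscedastic.** Put $\sigma=z_1+z_2$ and replace $w$ by $v=e^\sigma(w+\sigma)$. This preserves the symmetry, and

$$v=e^\sigma\Big(\frac1U+\sigma\Big)+\frac{e^\sigma}{\sqrt U}\,\epsilon_4,\qquad C=3+(ve^{-\sigma}-\sigma)^2.$$

The inverse scales of $z_k$, $v$ and $y$ are $U^{-1/2}$, $e^{-\sigma}\sqrt U$ and $\sqrt{CU}$. As a function of any one parent, each of these either grows exponentially in one direction or is the power $\pm\frac12$ of a quadratic with no real root. None is a polynomial.

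The means of $z_k$ and $v$ are non-affine in each parent. The mean of $y$ is bounded and non-constant in $x$. For $x,v>0$, it is positive and non-constant in $z_k$, and for $x>0$ it is positive and non-constant in $v$. So it too is non-affine in each parent on some section. This gives item 2.

**Adding a lag.** Let $\boldsymbol Z_t$ be independent copies of $(x,z_1,z_2,v,y)$, and set

$$\boldsymbol X_t=s_t(\boldsymbol Z_t+\mathbf 1),\qquad s_t=2+\tanh\big(\text{second coordinate of }\boldsymbol X_{t-1}\big).$$

The chain $(s_t)$ is Feller on the compact interval $[1,3]$, so it has a stationary version. The process $\boldsymbol X_t$ is then a stationary THGNM whose law is unchanged when its first and last coordinates are exchanged.

Its sections are affine rescalings of the previous ones, so item 2 persists. With the instantaneous parents set to zero, each $g_i$ is a positive multiple of $s_t$. Hence every mechanism depends on the lagged parent, and $1/g_i$ and $1/g_i^2$ are bounded and non-constant along this line, so they are not polynomials. Finally, the root has the non-affine mean $s_t$. This gives item 1. ∎

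### B.3 Proof of Proposition 3.4

The hypotheses survive the removal of a sink, so only Step 1 of B.1 changes. Suppose that the sink $j$ of $\tilde{\mathcal G}$ has children in $\mathcal G$. The computation in Step 1 shows that $j\to i$ is degenerate for every child $i$ that is not a parent of another child of $j$.

**Some edge joins two children of $j$.** Follow edges among the children as far as possible. The last edge $k\to i$ gives a degenerate edge $j\to i$ with a path $j\to k\to i$, which is excluded.

**No edge joins two children of $j$.** Then all edges out of $j$ are degenerate. Freeze everything but $u=x_j$ so that one of them has a section of type (b). The product $Q(u)=\prod_{k:\,j\to k}g_k^{-2}$ is a non-constant positive polynomial. By (2), $-2\log p+\log Q$ is a rational function of $u$, so by (5), $\log Q$ is rational too. But as $u\to\infty$, $\log Q\to\infty$ and $(\log Q)/u\to0$, which no rational function does. ∎

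### B.4 Proof of Theorem 3.5

Step 2 of B.1 applies unchanged, because the noises have mean $0$ and variance $1$ and the hypothesis survives the removal of a sink.

For Step 1, suppose that a sink $j$ of $\tilde{\mathcal G}$ has children in $\mathcal G$. Let $i$ be the last of them in a topological order of $\mathcal G$, and let $S$ consist of the nodes before $i$ other than $j$. This set is admissible in the theorem.

Fix any $(x_S,h)$. The density $q(u,y)=p(x_j=u,x_i=y\mid x_S,h)$ is proportional to the product of the factors up to $i$, and the later factors do not involve $u$. Freeze the later variables. As a function of $u$, $q(u,y)$ is then proportional to $p$, and hence to the $j$-th competing factor. That factor has the form (3). So $q$ is reversible for every $(x_S,h)$, a contradiction.

To derive (4), note that (3) makes $b\,\partial_u\lambda$ a function of $(u-a)/b$. The operator $H\partial_u+b\,\partial_y$ annihilates $(u-a)/b$, so it annihilates $b\,\partial_u\lambda$. Expanding and dividing by $b$ gives (4). ∎

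### B.5 Proof of Theorem 3.6

At each $t$, the two sides expand the same function in the linearly independent family $\mathcal F$, with non-zero coefficients. They therefore have the same components and the same coefficients. The components do not depend on $t$, so $K=\tilde K$ and a single relabelling gives $p_r=\tilde p_r$ and $\pi_t(\omega^r)=\pi_t(\tilde\omega^r)$ for all $r$ and $t$. Each $p_r$ determines its mechanisms and graph by assumption.

Taking logarithms of the weights gives

$$(\omega_1^r-\tilde\omega_1^r)\,t+(\omega_0^r-\tilde\omega_0^r)=\log(N_t/\tilde N_t).$$

The right side does not depend on $r$, and an affine function is determined by its values at two points. Hence $\omega^r-\tilde\omega^r$ does not depend on $r$. ∎
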